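\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Empirical Bayes Secretly Trains Deep Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep ensemble whose members maximize the likelihood is known to maximize the
evidence lower bound (ELBO) of a Bayesian neural network with a freely learned
prior. So does every other distribution on the likelihood maximizers, including
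a single network, and so this fact does not tell us what empirical Bayes will
learn. We prove that, when carried out by Wasserstein gradient ascent, it learns
the deep ensemble. The prior and the variational posterior are trained jointly,
with any ratio of learning rates, and we obtain two results: $(i)$ when both
start from the same $M$ networks, both equal the $M$-member ensemble at every
moment of training; and $(ii)$ from a general initialization, a fixed weighted
average of the two is exactly an infinite ensemble with random training times,
and these times grow linearly. Consequently, the ensemble is the only ELBO
maximizer that the dynamics can approach. The results hold for smooth, positive,
bounded likelihoods. They require neither convexity, nor that training find a
global optimum, nor that one exist.
\end{abstract}

\section{Introduction}

Bayesian neural networks \citep[BNNs;][]{blundell2015} and deep ensembles
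\citep{lakshminarayanan2017} both quantify uncertainty by averaging predictions
over a distribution of weights. For a BNN this distribution comes from Bayes'
rule. For an ensemble it comes from repeating gradient-based training at random
initializations. How the two are related has been debated for years
\citep{wilson2020,dangelo2021,wild2023}.

\citet{loaiza2025} gave an answer based on empirical Bayes. Their Proposition~1
says that, when the prior is unrestricted, the ELBO is maximized exactly when
the prior and the variational posterior coincide and put all their mass on
likelihood maximizers. A perfectly trained ensemble is therefore an empirical
Bayes solution. As those authors point out, there are typically infinitely many
such solutions, and their result does not distinguish among them. In particular
it makes no use of random initialization or of gradient-based training, the two
ingredients that define an ensemble. It also does not apply if a member is
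stopped early or reaches a merely local optimum, or if the likelihood has no
maximizer.

Here we strengthen their result from a description of the set of solutions to a
description of which solution is found. We run gradient ascent on the same
objective, over both of its arguments, and show that this trains a deep
ensemble. One might expect otherwise. With a frozen prior, these dynamics are a
Langevin diffusion, which crosses between basins and targets the usual Bayesian
posterior. We show that once the prior is learned, however slowly, its motion
cancels the diffusion exactly in a weighted average of the two distributions.
This average can only travel along the training trajectories of individual
networks. The harder part of the proof is to show that it travels all the way:
the prior is only trained where the variational posterior has mass, so part of
it could conceivably be left behind.

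\paragraph{What we claim and what we do not}
Theorem~\ref{thm:main} identifies the dynamics, and Corollary~\ref{cor:main}
deduces that they select the ensemble among all ELBO maximizers. Compared with
\citet{loaiza2025}, we drop the requirements that a maximum exist and be found,
and we add smoothness, so that gradient training is defined. We model training
by full-batch gradient flow and use the Wasserstein geometry on distributions.
We do not claim that the ELBO always reaches its supremum, nor that the selected
prior is the best one for uncertainty quantification.

\section{Background}

We fix a dataset $\D$ and a likelihood $p(\D\mid\theta)$, where
$\theta\in\Theta=\R^d$ collects the weights of a network. The likelihood will be
positive and bounded, and we normalize it by writing
\begin{equation}
p^*=\sup_{\theta}p(\D\mid\theta),\qquad
L(\theta)=\frac{p(\D\mid\theta)}{p^*}\in(0,1],\qquad
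\ell(\theta)=-\log L(\theta)\ge0 .
\end{equation}
The set of likelihood maximizers, $\Theta^*=\{\ell=0\}$, may be empty.

\subsection{Bayesian Neural Networks and Empirical Bayes}

A prior $\pi$ has marginal likelihood $p_\pi(\D)=p^*Z_\pi$, where
$Z_\pi=\int L\dd\pi$. Its posterior is $\pi(\cdot\mid\D)=L\pi/Z_\pi$, and a BNN
averages its predictions over this distribution. Empirical Bayes
\citep{robbins1956} chooses $\pi$ from the data. The version considered here
does so by maximizing $p_\pi(\D)$.

\subsection{Variational Inference}

Variational inference introduces a second distribution $q$, the variational
posterior, and maximizes
$\ELBO(q,\pi)=\E_{\theta\sim q}[\log p(\D\mid\theta)]-\KL(q\,\|\,\pi)$.
Equivalently, it minimizes
\begin{equation}\label{eq:F}
F(q,\pi)\coloneqq\log p^*-\ELBO(q,\pi)
=\int\ell\dd q+\KL(q\,\|\,\pi)
=-\log Z_\pi+\KL\big(q\,\|\,\pi(\cdot\mid\D)\big).
\end{equation}
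The infimum of $F$ over all pairs is $0$. Thus $(q,\pi)$ maximizes the ELBO if
and only if $q=\pi$ and $q(\Theta^*)=1$, which is the characterization of
\citet{loaiza2025}.

\subsection{Deep Ensembles}

Let $\Phi_s(\theta)$ be the network obtained by training from $\theta$ for time
$s$, that is,
\begin{equation}\label{eq:gf}
\partial_s\Phi_s(\theta)=-\nabla\ell(\Phi_s(\theta)),\qquad\Phi_0(\theta)=\theta .
\end{equation}
If $\nabla\ell$ is locally Lipschitz the solution is unique, and it exists for
all $s\ge0$ because $|\Phi_s(\theta)-\theta|^2\le s\,\ell(\theta)$. The deep
ensemble initialized at $\theta_1,\dots,\theta_M$ is
$\frac1M\sum_m\delta_{\Phi_s(\theta_m)}$. More generally, the ensemble with
initialization distribution $\mu$ is the law of $\Phi_s(\theta_0)$ for
$\theta_0\sim\mu$. If $\Phi_s(\theta_0)$ converges almost surely as
$s\to\infty$, we call the law $\mu_{\mathrm{ens}}$ of its limit the
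\emph{trained ensemble}. This happens, for instance, when $\ell$ is real
analytic and the trajectories are bounded \citep{lojasiewicz1984}.

\subsection{Gradient Ascent over Distributions}

Let $\mathcal P_2$ be the set of distributions on $\Theta$ with finite second
moment, and let $W$ be the $2$-Wasserstein distance. We define gradient ascent
on the ELBO in the standard way, as a limit of proximal steps
\citep{jko1998,ags2008}. Fix $\alpha\in[0,1)$ and put $\beta=1-\alpha$. Given a
step size $\tau>0$, start at $(q^0,\pi^0)=(q_0,\pi_0)$ and choose
\begin{equation}\label{eq:jko}
(q^{k+1},\pi^{k+1})\in\operatorname*{arg\,min}_{q,\pi\in\mathcal P_2}
\left\{F(q,\pi)+\frac{\alpha W^2(q^k,q)+\beta W^2(\pi^k,\pi)}{2\tau}\right\}.
\end{equation}
Write $q^\tau_t=q^{\lceil t/\tau\rceil}$ and
$\pi^\tau_t=\pi^{\lceil t/\tau\rceil}$. An \emph{ELBO flow} is a curve
$(q_t,\pi_t)_{t\ge0}$ such that, along some sequence $\tau\to0$, we have
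$q^\tau_t\to q_t$ and $\pi^\tau_t\to\pi_t$ weakly for every $t$. All limits in
$\tau$ below are taken along this sequence.

For $\alpha>0$, the learning rates of $q$ and $\pi$ are $1/\alpha$ and
$1/\beta$. Any pair of positive rates has this form after rescaling time. For
$\alpha=0$, \eqref{eq:F} shows that $q^{k+1}$ is the exact posterior of
$\pi^{k+1}$, so \eqref{eq:jko} is gradient ascent on the log marginal likelihood
itself. In that case we also take $q_0=\pi_0(\cdot\mid\D)$.

\section{How Maximizing the ELBO Trains a Deep Ensemble}

The central object of this section is the average
\begin{equation}
\rho_t\coloneqq\alpha q_t+\beta\pi_t,\qquad\mu\coloneqq\rho_0 .
\end{equation}
A short calculation explains why it is the right one.

\begin{observation}\label{obs}
Suppose that $q_t$ and $\pi_t$ are smooth positive densities solving the
Wasserstein gradient flow equations of $F$, namely
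\begin{equation}\label{eq:pde}
\alpha\,\partial_tq_t=\nabla\cdot\big(q_t\nabla(\ell+\log r_t)\big),\qquad
\beta\,\partial_t\pi_t=-\nabla\cdot(\pi_t\nabla r_t),\qquad r_t=q_t/\pi_t .
\end{equation}
Then $\partial_t\rho_t=\nabla\cdot(\rho_tu_t\nabla\ell)$, where $u_t=q_t/\rho_t$.
\end{observation}
\begin{proof}
Add the two equations and use $q_t\nabla\log r_t=\pi_t\nabla r_t$.
\end{proof}

In words, the mass of $\rho_t$ moves in the same direction as a network being
trained, at relative speed $u_t$. The prior and the variational posterior need
not stay together: if $q_0=\pi_0$ in \eqref{eq:pde}, then initially only $q_t$
moves. Observation~\ref{obs} is only motivation, and our proofs assume no
regularity of the flow. We need just the following.

\begin{assumption}\label{a1}
The likelihood is positive and bounded, and $\ell$ is differentiable with
locally Lipschitz gradient.
\end{assumption}

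\begin{assumption}\label{a2}
The initialization satisfies $q_0,\pi_0\in\mathcal P_2$, $\pi_0\ll q_0$, and
$F_0\coloneqq F(q_0,\pi_0)<\infty$.
\end{assumption}

Assumption~\ref{a1} covers softmax classification and fixed-variance Gaussian
regression with multilayer perceptrons of any depth and width, provided the
activations are twice continuously differentiable (which excludes ReLU). It
includes softmax classifiers with a linear last layer that can separate the
training data, for which $\Theta^*$ is empty. Assumption~\ref{a2} holds if
$q_0=\pi_0=\mu$ has finite second moment and finite expected loss. For
$\alpha=0$ it holds for every $\pi_0\in\mathcal P_2$.

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1)$. Under Assumptions~\ref{a1} and~\ref{a2}, an ELBO flow
exists, and every ELBO flow has the following properties.
\begin{enumerate}[label=(\Alph*)]
\item On some probability space there are $\theta_0\sim\mu$ and a continuous
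nondecreasing process $(T_t)_{t\ge0}$, with $T_0=0$ and possibly dependent on
$\theta_0$, such that
\[
\rho_t=\operatorname{Law}\big(\Phi_{T_t}(\theta_0)\big)\quad\text{for every }t\ge0 .
\]
\item This process can be chosen to grow linearly: $T_t\le C_0t$ for a constant
$C_0$, and
\[
\lim_{\delta\downarrow0}\ \sup_{t>0}\ \Prob(T_t<\delta t)=0 .
\]
In particular, $T_t\to\infty$ almost surely.
\item If $\alpha>0$ and $q_0=\pi_0=\frac1M\sum_{m=1}^M\delta_{\theta_m}$, then
the ELBO flow is unique and is given by
\[
q_t=\pi_t=\frac1M\sum_{m=1}^M\delta_{\Phi_t(\theta_m)}\quad\text{for every }t\ge0 .
\]
\end{enumerate}
\end{theorem}

We divide the proof into five lemmas. The first is standard, the second
describes one proximal step, and the last three lead to (A), (B), and (C),
respectively. The letters $x,y,y',z$ will denote points of $\Theta$, and $B_R$
the closed ball of radius $R$ about the origin.

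\begin{lemma}\label{lem:exist}
The minimum in \eqref{eq:jko} is attained, and the iterates satisfy
\begin{equation}\label{eq:energy}
F(q^k,\pi^k)\le F_0,\qquad
\sum_{k\ge0}\big[\alpha W^2(q^k,q^{k+1})+\beta W^2(\pi^k,\pi^{k+1})\big]\le2\tau F_0 .
\end{equation}
ELBO flows exist, are weakly continuous, and satisfy $F(q_t,\pi_t)\le F_0$.
\end{lemma}
\begin{proof}
Suppose $\alpha>0$. Both $F$ and $W$ are nonnegative and jointly weakly lower
semicontinuous, and $W$-bounded sets are tight, so the minimum is attained.
Using $(q^k,\pi^k)$ as a competitor and summing over $k$ gives
\eqref{eq:energy}. By Cauchy--Schwarz,
\[
\alpha W^2(q^\tau_s,q^\tau_t)+\beta W^2(\pi^\tau_s,\pi^\tau_t)\le2F_0(|t-s|+\tau).
\]
A diagonal argument gives a subsequence converging weakly at rational times, and
this estimate extends the convergence to all times. Lower semicontinuity then
gives the continuity of any limit and the bound on $F$.

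If $\alpha=0$, apply the same argument to $\pi$ alone, with objective
$-\log Z_\pi$. The claims about $q$ follow because $L$ is bounded, positive and
continuous, so that $\pi\mapsto\pi(\cdot\mid\D)$ is weakly continuous. In
particular, $q_t=\pi_t(\cdot\mid\D)$ in this case.
\end{proof}

By \eqref{eq:energy}, the densities $r^k=\mathrm dq^k/\mathrm d\pi^k$ exist.
When considering the step from $k$ to $k+1$, we use the following notation. We
put $r=r^{k+1}$ and $c(x,y)=|y-x|^2/(2\tau)$. We let $\gamma$ be an optimal
coupling of $(q^k,q^{k+1})$ and $\eta$ an optimal coupling of
$(\pi^k,\pi^{k+1})$. We write $v(y)$ for the conditional expectation of
$(y-x)/\tau$ given $y$ under $\gamma$, so that
\begin{equation}\label{eq:v}
\int|v|^2\dd q^{k+1}\le W^2(q^k,q^{k+1})/\tau^2 .
\end{equation}
Finally, fixing any version of the conditional law $\gamma(\cdot\mid x)$, we let
\[
\lambda(\mathrm dx,\mathrm dy,\mathrm dy')
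=\eta(\mathrm dx,\mathrm dy)\,\gamma(\mathrm dy'\mid x).
\]
The $(x,y)$-marginal of $\lambda$ is $\eta$, and the $(x,y')$-marginal of
$r^k(x)\lambda$ is $\gamma$. Thus $y$ and $y'$ are the destinations of a prior
particle and of a variational particle that both start at $x$.

\begin{lemma}\label{lem:step}
Every step of \eqref{eq:jko} satisfies
\begin{align}
\beta\,\frac{y-x}{\tau}&=-r(y)\big(\nabla\ell(y)+\alpha v(y)\big)
&&\text{for $\eta$-a.e.\ }(x,y),\label{eq:balance}\\
\frac{r(y')}{L(y')}&\le\frac{r(y)}{L(x)}
&&\text{for $\lambda$-a.e.\ }(x,y,y')\text{ with }r^k(x)>0.\label{eq:order}
\end{align}
\end{lemma}
\begin{proof}
For finite nonnegative measures, let
$H(\nu\,|\,\nu')=\int\log(\mathrm d\nu/\mathrm d\nu')\dd\nu$ if $\nu\ll\nu'$,
and $+\infty$ otherwise. For finite nonnegative measures $\gamma',\eta'$ on
$\Theta^2$ with finite second moments and second marginals $\gamma'_2,\eta'_2$,
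let
\[
P(\gamma',\eta')=\int\big(\ell(y)+\alpha c\big)\dd\gamma'
+\beta\int c\dd\eta'+H(\gamma'_2\,|\,\eta'_2).
\]
This functional is positively homogeneous, and it is subadditive by the log-sum
inequality. The pair $(\gamma,\eta)$ minimizes it among pairs with first
marginals $(q^k,\pi^k)$.

Suppose that $0\le\gamma^-\le C\gamma$ and $0\le\eta^-\le C\eta$ for some
constant $C$. Suppose also that $\gamma^+,\eta^+$ are nonnegative, have finite
second moments, and have the same first marginals as $\gamma^-,\eta^-$. We claim
that
\begin{equation}\label{eq:swap}
P(\gamma^+,\eta^+)\ge\int\big(\ell(y)+\alpha c+\log r(y)+1\big)\dd\gamma^-
+\int\big(\beta c-r(y)\big)\dd\eta^- .
\end{equation}
Indeed, for small $\varepsilon>0$, minimality and subadditivity give
\[
P(\gamma,\eta)\le P(\gamma-\varepsilon\gamma^-,\eta-\varepsilon\eta^-)
+\varepsilon P(\gamma^+,\eta^+).
\]
Write $\gamma^-_2=a\,q^{k+1}$ and $\eta^-_2=b\,\pi^{k+1}$ with $0\le a,b\le C$.
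Both $\ell$ and $\log r$ are $q^{k+1}$-integrable by \eqref{eq:energy}. The
entropy term of $P(\gamma-\varepsilon\gamma^-,\eta-\varepsilon\eta^-)$ is
\[
\int(1-\varepsilon a)\log\frac{(1-\varepsilon a)\,r}{1-\varepsilon b}\dd q^{k+1}
=\KL(q^{k+1}\|\pi^{k+1})
-\varepsilon\int\big(a\log r+a-b\big)\dd q^{k+1}+O(\varepsilon^2).
\]
Since $\int b\dd q^{k+1}=\int r(y)\dd\eta^-$, dividing by $\varepsilon$ and
letting $\varepsilon\to0$ proves \eqref{eq:swap}.

\emph{Proof of \eqref{eq:balance}.} We translate prior and variational mass
together. Let $E\subset\Theta^2$ be bounded and Borel. Take $\eta^-=\one_E\eta$,
define $b$ by $\eta^-_2=b\,\pi^{k+1}$, and take $\gamma^-=b(y)\gamma$. Let
$\gamma^+,\eta^+$ be their images under $(x,y)\mapsto(x,y+z)$. Then
$H(\gamma^+_2\,|\,\eta^+_2)=\int\log r(y)\dd\gamma^-$ and
$\int\mathrm d\gamma^-=\int r(y)\dd\eta^-$. Hence \eqref{eq:swap} says that
\[
z\mapsto\int\big(\ell(y+z)+\alpha c(x,y+z)\big)\dd\gamma^-
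+\beta\int c(x,y+z)\dd\eta^-
\]
is minimized at $z=0$. We may differentiate under the integrals because $b$
vanishes outside a bounded set. This gives
\[
\int_E\Big[r(y)\big(\nabla\ell(y)+\alpha v(y)\big)+\beta\,\frac{y-x}{\tau}\Big]\dd\eta=0 .
\]
As $E$ was arbitrary, \eqref{eq:balance} follows.

\emph{Proof of \eqref{eq:order}.} We leave some mass of both kinds at its
starting point. Put $s=L(x)r(y')/L(y')$ and, for $N\ge1$,
\[
E=\{(x,y,y'):\ |x|\le N,\ r^k(x)\ge1/N,\ r(y)<s\le N\}.
\]
Let $\eta^-$ be the $(x,y)$-marginal of $\one_E\lambda$, and let $\gamma^-$ be
the $(x,y')$-marginal of $s\one_E\lambda$. Then $\eta^-\le\eta$ and
$\gamma^-\le N^2\gamma$. Let $\gamma^+,\eta^+$ be their images under
$(x,\cdot)\mapsto(x,x)$. Jensen's inequality for $s\log s$, conditionally on
$x$, gives
\[
P(\gamma^+,\eta^+)\le\int_Es\,\big(\ell(x)+\log s\big)\dd\lambda
=\int_Es\,\big(\ell(y')+\log r(y')\big)\dd\lambda ,
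\]
and these integrals are finite. Comparing with \eqref{eq:swap} and using
$c\ge0$, we get $\int_E(s-r(y))\dd\lambda\le0$. The integrand is strictly
positive on $E$, so $\lambda(E)=0$. Letting $N\to\infty$ proves
\eqref{eq:order}.
\end{proof}

Identity \eqref{eq:balance} yields a rigorous form of Observation~\ref{obs}. Put
$C_0=1/\alpha$ if $\alpha>0$ and $C_0=e^{F_0}$ if $\alpha=0$, so that
$q_t\le C_0\rho_t$. Fix a Borel density $u:[0,\infty)\times\Theta\to[0,C_0]$ of
$q_t\dd t$ with respect to $\rho_t\dd t$. Then $q_t=u_t\rho_t$ for almost every
$t$. When $\alpha=0$ we take $u_t=L/Z_{\pi_t}$.

\begin{lemma}\label{lem:transport}
There is a process $(X_t)_{t\ge0}$ with $X_t\sim\rho_t$ for every $t$ such that,
almost surely,
\begin{equation}\label{eq:clock}
X_t=\Phi_{T_t}(X_0)\quad\text{for all }t,\qquad\text{where}\quad
T_t=\int_0^tu_s(X_s)\dd s .
\end{equation}
Moreover, the function $g\coloneqq L|\nabla\ell|^2$ satisfies
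\begin{equation}\label{eq:work}
\int_0^\infty\!\!\int g\dd q_t\dd t\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\rho^k=\alpha q^k+\beta\pi^k$. For any continuous, compactly supported
vector field $\xi$, integrating \eqref{eq:balance} against $\xi(y)$ gives
\begin{equation}\label{eq:weak}
\alpha\int\xi(y)\cdot(y-x)\dd\gamma+\beta\int\xi(y)\cdot(y-x)\dd\eta
=-\tau\int\xi\cdot\nabla\ell\dd q^{k+1}.
\end{equation}
Take $\xi=\nabla\psi$ with $\psi\in C_c^\infty(\Theta)$. By Taylor's theorem,
the left side equals $\int\psi\dd\rho^{k+1}-\int\psi\dd\rho^k$ up to an error,
and by \eqref{eq:energy} the absolute errors sum to at most
$\|\nabla^2\psi\|_\infty\tau F_0$. Summing over $k$ and letting $\tau\to0$, we
obtain
\[
\int\psi\dd\rho_t-\int\psi\dd\rho_0
=-\int_0^t\!\!\int\nabla\psi\cdot\nabla\ell\dd q_s\dd s .
\]
Thus $\rho_t$ solves the continuity equation
$\partial_t\rho_t+\nabla\cdot(\rho_tV_t)=0$ in the sense of distributions, with
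$V_t=-u_t\nabla\ell$.

Next, let $\xi$ be continuous and compactly supported in
$(0,\infty)\times\Theta$. Apply \eqref{eq:weak} to $\xi_t$ for
$t\in(k\tau,(k+1)\tau]$, integrate in $t$, and use Cauchy--Schwarz and
\eqref{eq:energy}. In the limit $\tau\to0$,
\[
\Big|\iint\xi_t\cdot V_t\dd\rho_t\dd t\Big|^2\le2F_0\iint|\xi_t|^2\dd\rho_t\dd t .
\]
Since $V$ is locally bounded, density of such fields $\xi$ implies
$\iint|V_t|^2\dd\rho_t\dd t\le2F_0$.

We now use the superposition principle \citep[Theorem~8.2.1]{ags2008}. It states
that if a weakly continuous curve of probability measures on $\R^d$ solves the
continuity equation on a compact time interval, with a Borel velocity field
satisfying $\iint|V_t|^2\dd\rho_t\dd t<\infty$, then there is a process with
marginals $\rho_t$ whose paths are absolutely continuous and solve
$\dot X_t=V_t(X_t)$ for almost every $t$. Apply this on each interval $[n,n+1]$
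and concatenate by conditioning on the endpoints, to obtain such a process on
$[0,\infty)$.

Fix a path and put $a(t)=u_t(X_t)\in[0,C_0]$. Both $X_t$ and $\Phi_{T_t}(X_0)$
solve $\dot Y_t=-a(t)\nabla\ell(Y_t)$ with $Y_0=X_0$. Since $\nabla\ell$ is
locally Lipschitz, Gr\"onwall's inequality gives \eqref{eq:clock}. Finally,
$\frac{\mathrm d}{\mathrm dt}L(X_t)=u_t(X_t)g(X_t)$ and $0<L\le1$. Integrating
in $t$ and taking expectations gives \eqref{eq:work}.
\end{proof}

The clock $T_t$ slows down wherever $q_t$ is small compared with $\pi_t$. The
next lemma shows, uniformly in time, that the variational posterior cannot
abandon a region to which both the prior and the likelihood give weight. This
does not follow from the bound on $F$, because $\KL(q\,\|\,\pi)$ can stay
bounded when $q$ vanishes on such a region.

\begin{lemma}\label{lem:cover}
Let $\alpha>0$ and fix an ELBO flow. For every $\varepsilon>0$ there is $A\ge1$
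such that
\begin{equation}\label{eq:cover}
\int_SL\dd\pi_t\le2A\,q_t(S)+\varepsilon
\qquad\text{for all $t\ge0$ and all Borel }S\subset\Theta .
\end{equation}
\end{lemma}
\begin{proof}
For $l\in(0,1]$ and $a\ge0$, define
\begin{equation}\label{eq:G}
G(l,a)=\max_{\sigma\in[0,1]}\big[l(1-\sigma^2)-2a(1-\sigma)\big]
=\frac{(l-a)_+^2}{l}.
\end{equation}
The maximum is attained at $\sigma=\min\{1,a/l\}$. Fix $A,R\ge1$. Let
$\chi:\Theta\to[0,1]$ be $(1/R)$-Lipschitz, equal to $1$ on $B_R$, and zero
outside $B_{2R}$. We will track
\[
D_k=\int\chi\,G(L,Ar^k)\dd\pi^k .
\]
Since $G\le1$, and $G(l,a)=0$ for $a\ge1$, we have $D_0\le\pi_0(r^0<1/A)$.

\emph{Step 1: one proximal step.} Put $\omega=\min\{1,Ar/L\}$. By \eqref{eq:G}
and the definition of $\lambda$,
\begin{align*}
D_{k+1}&=\int\chi L(1-\omega^2)\dd\pi^{k+1}-2A\int\chi(1-\omega)\dd q^{k+1}\\
&=\int\Big[\chi(y)L(y)\big(1-\omega(y)^2\big)
-2Ar^k(x)\chi(y')\big(1-\omega(y')\big)\Big]\dd\lambda .
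\end{align*}
Replacing $\chi(y)$ and $\chi(y')$ by $\chi(x)$ changes this by at most
\[
E_k=\big[W(\pi^k,\pi^{k+1})+2A\,W(q^k,q^{k+1})\big]/R .
\]
Now put $\sigma=\min\{1,Ar(y)/L(x)\}$. By \eqref{eq:order}, we have
$\omega(y')\le\sigma$ almost everywhere on $\{r^k(x)>0\}$, and so
\[
-2Ar^k(x)\big(1-\omega(y')\big)\le-2Ar^k(x)(1-\sigma).
\]
The map $l\mapsto(l-a^2/l)_+$ is $2$-Lipschitz on $(0,1]$, and it vanishes there
if $a\ge1$. Using this with $a=Ar(y)$ gives
\[
L(y)\big(1-\omega(y)^2\big)\le L(x)(1-\sigma^2)
+2|L(y)-L(x)|\,\one\{r(y)<1/A\}.
\]
By \eqref{eq:G}, $L(x)(1-\sigma^2)-2Ar^k(x)(1-\sigma)\le G(L(x),Ar^k(x))$.
Therefore
\begin{equation}\label{eq:Dstep}
D_{k+1}\le D_k+E_k+2\int\chi(x)\,|L(y)-L(x)|\,\one\{r(y)<1/A\}\dd\eta .
\end{equation}
There is a constant $C_R$, depending only on $R$ and $L$, such that
\[
\chi(x)|L(y)-L(x)|\le\chi(y)|\nabla L(y)|\,|y-x|+C_R|y-x|^2
\qquad\text{for all }x,y.
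\]
This is immediate if $\chi(x)=0$ or $|y-x|\ge1$. Otherwise $x,y\in B_{2R+1}$,
and it follows from Taylor's theorem and the Lipschitz property of $\chi$. We
bound $|y-x|$ in the linear term using \eqref{eq:balance}. Since
$|\nabla L||\nabla\ell|=g$ and $|\nabla L|\le\sqrt g$, inequality
\eqref{eq:Dstep} becomes
\begin{equation}\label{eq:Dstep2}
D_{k+1}\le D_k+E_k+2C_RW^2(\pi^k,\pi^{k+1})
+\frac{2\tau}{\beta}\int_{\{r<1/A\}}\chi\,\big(g+\alpha\sqrt g\,|v|\big)\dd q^{k+1}.
\end{equation}

\emph{Step 2: summing the steps.} Fix $t\ge0$, let $n=\lceil t/\tau\rceil$, and
put
\[
I_\tau=\tau\sum_{k=1}^{n}\int_{\{r^k<1/A\}}\chi\,g\dd q^k .
\]
Sum \eqref{eq:Dstep2} over $k<n$. By Cauchy--Schwarz, \eqref{eq:energy} and
\eqref{eq:v},
\begin{equation}\label{eq:Dsum}
D_n\le D_0+\frac2\beta\Big(I_\tau+\sqrt{2F_0I_\tau}\Big)
+\frac{4C_RF_0\tau}{\beta}
+\frac{\sqrt{2F_0(t+\tau)}}{R}\Big(\frac1{\sqrt\beta}+\frac{2A}{\sqrt\alpha}\Big).
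\end{equation}
For $N\ge1$, let $\zeta_N:[0,\infty)\times\Theta\to[0,1]$ be continuous,
compactly supported, and equal to $1$ on $[0,N]\times B_N$. Define
\[
K_N=\int_0^\infty\sup_\theta\,\zeta_N(s,\theta)g(\theta)\dd s<\infty,\qquad
\epsilon_N=\int_0^\infty\!\!\int(1-\zeta_N)\,g\dd q_s\dd s .
\]
By \eqref{eq:work}, $\epsilon_N\to0$ as $N\to\infty$. Write $I_\tau$ as an
integral against $q^\tau_s\dd s$ over $s\in[0,n\tau]$, and split its integrand
using $\zeta_N$ and $1-\zeta_N$. The first part is at most $K_N/A$, because
$q^k(r^k<1/A)\le1/A$. For $\tau\le1$ the second part is at most
$\int_0^{t+1}\!\int(1-\zeta_N)\chi g\dd q^\tau_s\dd s$, whose integrand is
bounded and continuous. Hence
\[
\limsup_{\tau\to0}I_\tau\le J\coloneqq K_N/A+\epsilon_N ,
\]
and $J$ depends on neither $t$ nor $R$.

\emph{Step 3: passing to the limit.} Let $\psi:\Theta\to[0,1]$ be continuous and
compactly supported, and take $R$ so large that $B_R$ contains its support.
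Choosing $\sigma=1-\psi$ in \eqref{eq:G} gives
\[
D_n\ge\int\psi L\dd\pi^\tau_t-2A\int\psi\dd q^\tau_t .
\]
In \eqref{eq:Dsum}, let first $\tau\to0$ and then $R\to\infty$. We find
\[
\int\psi L\dd\pi_t-2A\int\psi\dd q_t
\le\pi_0(r^0<1/A)+\frac2\beta\Big(J+\sqrt{2F_0J}\Big).
\]
The right side does not depend on $t$ or $\psi$. Since $\pi_0\ll q_0$, we have
$r^0>0$ almost surely under $\pi_0$. Choosing first $N$ and then $A$ large thus
makes the right side at most $\varepsilon$. Approximating $\one_S$ by such
functions $\psi$ in $L^1(q_t+\pi_t)$ proves \eqref{eq:cover}.
\end{proof}

For finite ensembles we can solve the proximal step exactly. The minimization in
\eqref{eq:jko} is over all distributions, so we must rule out that point masses
spread, split, or exchange weight.

\begin{lemma}\label{lem:atoms}
Let $\alpha>0$, let $K\subset\Theta$ be compact, and let $\delta>0$. The
following holds for all $\tau$ below a threshold depending only on
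$\alpha,K,\delta,\ell$. Suppose that $q^k=\pi^k=\sum_mw_m\delta_{x_m}$, where
$w_m>0$ and the points $x_m\in K$ are at mutual distance at least $\delta$. Then
the unique solution of \eqref{eq:jko} is
$q^{k+1}=\pi^{k+1}=\sum_mw_m\delta_{y_m}$, where $y_m$ is the unique point with
\begin{equation}\label{eq:euler}
y_m=x_m-\tau\nabla\ell(y_m),\qquad|y_m-x_m|\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Throughout, $\tau$ is small in terms of $\alpha,K,\delta,\ell$. The contraction
principle gives existence and uniqueness of $y_m$. There is $\Lambda\ge1$ such
that, for all $z$ within distance $1$ of $K$ and all $y\in\Theta$,
\[
|\nabla\ell(z)|\le\Lambda,\qquad
\ell(y)-\ell(z)-\nabla\ell(z)\cdot(y-z)\ge-\Lambda|y-z|^2 .
\]
For $|y-z|\le1$ the second inequality follows from Assumption~\ref{a1}, and for
$|y-z|>1$ it follows from $\ell\ge0$. Define
\[
e_m(y)=\frac{|y-y_m|^2}{2\tau},\qquad
b_m(y)=c(x_m,y)-c(x_m,y_m)=e_m(y)-\nabla\ell(y_m)\cdot(y-y_m).
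\]
These functions satisfy
\begin{equation}\label{eq:bm}
b_m\ge-\frac{\tau\Lambda^2}{2}\ge-\frac12,\qquad
|b_m-e_m|\le\Lambda\sqrt{2\tau e_m},\qquad
\ell-\ell(y_m)+b_m\ge(1-2\Lambda\tau)e_m .
\end{equation}
Let $h=1+\beta\min_jb_j\ge1/2$. The points $y_m$ are at mutual distance at least
$3\delta/4$. Hence, on the ball $U_m=\{|y-y_m|\le\delta/4\}$ and for $j\ne m$,
\[
b_m\le\frac{\delta^2}{32\tau}+\frac{\Lambda\delta}{4}
<\frac{\delta^2}{8\tau}-\frac{\Lambda\delta}{2}\le b_j .
\]
So $h=1+\beta b_m$ on $U_m$, and in particular $h(y_m)=1$.

We claim that $\Gamma_m\coloneqq\ell-\ell(y_m)+\alpha b_m+\log h$, which
vanishes at $y_m$, is strictly positive elsewhere. By \eqref{eq:bm},
\[
\Gamma_m\ge(1-2\Lambda\tau)e_m-(\beta b_m-\log h).
\]
There are two cases.
\begin{enumerate}
\item If $0<e_m(y)\le1/8$, then $y\in U_m$. Since $s-\log(1+s)\le s^2$ for
$s\ge-1/2$,
\[
\beta b_m-\log h\le b_m^2\le2e_m^2+4\Lambda^2\tau e_m
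\le(1/4+4\Lambda^2\tau)e_m ,
\]
and so $\Gamma_m(y)>0$.
\item If $e_m(y)>1/8$, then $|b_m-e_m|\le4\Lambda\sqrt\tau\,e_m$. Hence
$b_m\ge0$ and $\Gamma_m\ge\alpha e_m/2+\log h$. On $U_m$ we then have
$\log h\ge0$. Outside $U_m$ we have $e_m\ge\delta^2/(32\tau)$ and
$\log h\ge-\log2$. Either way, $\Gamma_m(y)>0$.
\end{enumerate}

The proposed solution has objective value at most
$\mathcal V=\sum_mw_m[\ell(y_m)+c(x_m,y_m)]$. Let $(q,\pi)$ be any competitor
with finite objective value, and put $f=\mathrm dq/\mathrm d\pi$. The inequality
$f\log f\ge f\log h+f-h$ is strict unless $f=h$. Integrating it against $\pi$,
which is allowed because $h\ge1/2$ grows at most quadratically, gives
\[
\KL(q\,\|\,\pi)\ge\int\log h\dd q+1-\int h\dd\pi .
\]
Let $q_{(m)}$ and $\pi_{(m)}$ be the conditional laws given $x_m$ under optimal
couplings of $(q^k,q)$ and $(\pi^k,\pi)$. The objective value of $(q,\pi)$ is
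then at least
\[
\mathcal V+\sum_mw_m\Big[\int\Gamma_m\dd q_{(m)}
+\int(1+\beta b_m-h)\dd\pi_{(m)}\Big]\ge\mathcal V .
\]
So the proposed solution is a minimizer. For any minimizer, equality forces
$q_{(m)}=\delta_{y_m}$ for every $m$, and $f=h$ almost surely under $\pi$. As
$h(y_m)=1$, this gives $\pi(\{y_m\})=q(\{y_m\})=w_m$, and hence $\pi=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence is Lemma~\ref{lem:exist}. Part (A) and the bound $T_t\le C_0t$ follow
from Lemma~\ref{lem:transport} with $\theta_0=X_0$.

We next prove the lower bound in (B). Note that $L(X_t)\ge L(\theta_0)>0$. If
$\alpha=0$, then $u_t=L/Z_{\pi_t}\ge L$, so $T_t\ge L(\theta_0)\,t$ and the
claim follows. Suppose $\alpha>0$. Given $\kappa\in(0,1)$, take $A$ from
Lemma~\ref{lem:cover} with $\varepsilon=\kappa^2$. For almost every $t$, the set
$S=\{u_t<\delta\}$ has $q_t(S)\le\delta$, so that
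$\int_SL\dd\rho_t\le2A\delta+\kappa^2$. Consequently
\[
\varphi(\delta)\coloneqq\operatorname*{ess\,sup}_{t\ge0}\Prob\big(u_t(X_t)<\delta\big)
\le\mu(L<\kappa)+\frac{2A\delta}{\kappa}+\kappa .
\]
Letting $\delta\to0$ and then $\kappa\to0$ shows that $\varphi(\delta)\to0$. If
$T_t<\delta t/2$, then $u_s(X_s)<\delta$ on more than half of $[0,t]$. By
Fubini's theorem and Markov's inequality,
$\Prob(T_t<\delta t/2)\le2\varphi(\delta)$ for every $t>0$. This is the claimed
bound. It implies that $T_t\to\infty$ in probability, and hence almost surely
because $T_t$ is nondecreasing.

For (C), merge repeated initial points into single atoms and fix $t$. By
uniqueness for \eqref{eq:gf}, there is $\delta>0$ such that the points
$\Phi_s(\theta_m)$ are at mutual distance at least $3\delta$ for each
$s\in[0,t+1]$. Let $K$ be the closed $\delta$-neighbourhood of these
trajectories. The recursion \eqref{eq:euler} is the implicit Euler scheme for
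\eqref{eq:gf}, which converges uniformly on $[0,t+1]$ because $\nabla\ell$ is
locally Lipschitz. For small $\tau$, its iterates therefore stay in $K$ and at
mutual distance at least $\delta$. By induction, Lemma~\ref{lem:atoms} applies
at every step up to $\lceil t/\tau\rceil$. Letting $\tau\to0$ proves (C).
\end{proof}

We can now say which empirical Bayes solution is learned.

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{a1} and~\ref{a2}, every ELBO flow satisfies the
following.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is bounded and measurable and $f(\Phi_s(\theta))$ converges for
$\mu$-a.e.\ $\theta$, then
\[
\lim_{t\to\infty}\E_{\theta\sim\rho_t}[f(\theta)]
=\E_{\theta\sim\mu}\Big[\lim_{s\to\infty}f(\Phi_s(\theta))\Big].
\]
\item The marginal likelihood $p_{\pi_t}(\D)$ tends to its supremum $p^*$ if and
only if $p(\D\mid\Phi_s(\theta))\to p^*$ for $\mu$-a.e.\ $\theta$.
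\end{enumerate}
If the trained ensemble $\mu_{\mathrm{ens}}$ exists, then
$\rho_t\to\mu_{\mathrm{ens}}$ weakly, and moreover:
\begin{enumerate}[label=(\roman*),start=3]
\item No ELBO maximizer other than $(\mu_{\mathrm{ens}},\mu_{\mathrm{ens}})$ is
a weak limit point of $(q_t,\pi_t)$ as $t\to\infty$. If $\ELBO(q_t,\pi_t)$ tends
to its supremum, then $q_t$, $\pi_t$ and $\pi_t(\cdot\mid\D)$ all converge
weakly to $\mu_{\mathrm{ens}}$.
\item If $\alpha=0$, then $\pi_t\to\mu_{\mathrm{ens}}$ and
$q_t\to\mu_{\mathrm{ens}}(\cdot\mid\D)$ weakly, whether or not the members of
the ensemble reach global optima.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from (A), (B), and dominated convergence. Applied to bounded
continuous $f$, it gives $\rho_t\to\mu_{\mathrm{ens}}$ whenever the latter
exists.

For (ii), $L$ is nondecreasing along \eqref{eq:gf}, so by (i) the condition on
$\Phi_s$ is equivalent to $\int(1-L)\dd\rho_t\to0$. Since
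$\beta\pi_t\le\rho_t$, this implies $\int(1-L)\dd\pi_t\to0$, which says that
$p_{\pi_t}(\D)\to p^*$. Conversely, suppose $\int(1-L)\dd\pi_t\to0$. For every
$a>0$, the Donsker--Varadhan inequality and Lemma~\ref{lem:exist} give
\[
a\int(1-L)\dd q_t\le\KL(q_t\|\pi_t)+\log\int e^{a(1-L)}\dd\pi_t
\le F_0+(e^a-1)\int(1-L)\dd\pi_t .
\]
Letting $t\to\infty$ and then $a\to\infty$ gives $\int(1-L)\dd q_t\to0$, and so
$\int(1-L)\dd\rho_t\to0$.

For (iii), any limit point $(q^*,\pi^*)$ satisfies
$\alpha q^*+\beta\pi^*=\mu_{\mathrm{ens}}$, and any maximizer satisfies
$q^*=\pi^*$. If $F(q_t,\pi_t)\to0$, then both divergences in \eqref{eq:F} tend
to zero. By Pinsker's inequality, the total variation distances among $q_t$,
$\pi_t$, $\pi_t(\cdot\mid\D)$ and $\rho_t$ then tend to zero.

For (iv), we have $\pi_t=\rho_t$ and $q_t=\pi_t(\cdot\mid\D)$, and the posterior
is a weakly continuous function of the prior.
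\end{proof}

Part (C) of Theorem~\ref{thm:main} says that training a finite ensemble and
running variational empirical Bayes from the same networks are the same process.
If every member converges to a point of $\Theta^*$, the limit is the ELBO
maximizer exhibited by \citet{loaiza2025}. The identity remains valid under
early stopping, at local optima, and when $\Theta^*$ is empty. For general
initializations, Corollary~\ref{cor:main}(iii) reduces their infinite family of
solutions to at most one. Part (i) applies even if the weights diverge: taking
$f$ to be a class probability at a test point, the predictions of $\rho_t$ have
the same limit as those of the ensemble whenever the predictions of its members
converge.

The results also show which choices affect the outcome. The selected
distribution $\mu_{\mathrm{ens}}$ is determined by $\mu$ and the training
trajectories. Once $q_0=\pi_0=\mu$ is fixed, it does not depend on the learning
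rates. Nor does it change if the KL term is given a weight $w>0$, since this
amounts to replacing $\ell$ by $\ell/w$ and rescaling time. It also need not be
a mixture of point masses. In overparameterized linear regression, training
projects $\theta_0$ orthogonally onto the affine space $\Theta^*$, so an
isotropic Gaussian $\mu$ selects a Gaussian on $\Theta^*$.

Finally, the average $\rho_t$ cannot in general be replaced by $q_t$ or $\pi_t$.
Let $\alpha>0$, and let $q_0\ne\pi_0$ be supported on the same two points
$\theta_1,\theta_2\in\Theta^*$. By (A), $\rho_t=\rho_0$, so that
$W^2(q_s,q_t)=|\theta_1-\theta_2|^2\,|q_s(\{\theta_1\})-q_t(\{\theta_1\})|$. By
\eqref{eq:energy} and lower semicontinuity, these squared distances sum to at
most $2F_0t/(\alpha n)$ over a partition of $[0,t]$ into $n$ equal intervals.
Letting $n\to\infty$ shows that $(q_t,\pi_t)=(q_0,\pi_0)$ for all $t$. We leave
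open when $q_t$ and $\pi_t$ merge if $\alpha>0$ and they start from a common
non-atomic distribution. In all cases, $\pi_t$ is within total variation
distance $\alpha$ of $\rho_t$.

\section{Relationship to Existing Work}

\paragraph{Deep ensembles and empirical Bayes}
The idea of viewing an ensemble as a learned prior, and the characterization of
the ELBO maximizers, are due to \citet{loaiza2025}. \citet{villecroze2025} built
a method on this idea, learning a last-layer prior with a normalizing flow. The
link between ensembles and empirical Bayes in both works concerns the optima of
the objective. To our knowledge, Theorem~\ref{thm:main} is the first result to
derive ensembles from the joint dynamics of an unrestricted prior and
variational posterior.

\paragraph{On training dynamics, ensembles, and BNNs}
The closest dynamical result is that of \citet{wild2023}, who study Wasserstein
flows of variational objectives with a fixed prior. They obtain deep ensembles
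when the regularizer is deleted, and their Theorem~1 describes the limit when
there are countably many local minima. With the KL term present, they obtain a
Langevin diffusion instead. Imposing $\pi=q$ by hand, which is the endpoint
$\beta=0$ that we excluded, deletes the KL term and reduces to their
unregularized flow. We keep this term, let the two distributions evolve
separately, and still recover the ensemble. \citet{wenger2025} relate ensembles
to variational training without a KL term for overparameterized linear models.
\citet{dangelo2021} add repulsion between members in order to target a fixed
posterior, and \citet{wilson2020} argue that unmodified ensembles approximate
such a posterior. None of these conclusions conflicts with ours, in which the
prior is learned.

\paragraph{Gradient flows for empirical Bayes}
Treating maximum marginal likelihood as joint optimization of a free energy goes
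back to \citet{neal1998}. \citet{kuntz2023} combine a Wasserstein flow for $q$
with a Euclidean flow for finitely many model parameters. \citet{fan2023}
combine it with a Fisher--Rao flow for a nonparametric prior on the coefficients
of a linear model, and prove convergence under log-Sobolev and convexity
conditions. \citet{yan2024} fit the mixing distribution of a Gaussian mixture by
a Wasserstein--Fisher--Rao flow. Our flow uses the Wasserstein geometry for both
arguments, and the cancellation in Observation~\ref{obs} depends on this choice.

\paragraph{Techniques}
Lemma~\ref{lem:exist} and the passage from \eqref{eq:weak} to a continuity
equation follow \citet{jko1998} and \citet{ags2008}. The cancellation reflects
the invariance of the KL divergence under a common change of variables, and so
is an instance of the principle that symmetries constrain gradient flows
\citep{kunin2021}. Tracking a second functional along proximal steps, as in
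Lemma~\ref{lem:cover}, is in the spirit of \citet{matthes2009} and of the
comparison arguments of \citet{jacobs2022}. Equations \eqref{eq:pde} form a
cross-diffusion system, and for such systems it can be difficult to identify the
limit of the proximal scheme \citep{kim2018}. We do not show that every ELBO
flow solves both equations, or that it is unique outside the setting of (C). Our
conclusions hold for every limit of the scheme.

\section{Conclusions}

Deep ensembles were known to be among the many maximizers of the ELBO with a
learned prior. We showed that they are what Wasserstein gradient ascent on this
objective produces. Finite ensembles coincide with the flow at all times, and
from a general initialization the ensemble is the only maximizer that can be
approached. Within this framework, obtaining a different solution therefore
requires changing the initialization, the geometry, or the class of priors.
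Extending the result to stochastic and adaptive optimizers is a natural next
step.

\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{ags2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, 2nd edition, 2008.

\bibitem[Blundell et~al.(2015)]{blundell2015}
C.~Blundell, J.~Cornebise, K.~Kavukcuoglu, and D.~Wierstra.
Weight uncertainty in neural networks. In \emph{ICML}, 2015.

\bibitem[D'Angelo and Fortuin(2021)]{dangelo2021}
F.~D'Angelo and V.~Fortuin.
Repulsive deep ensembles are Bayesian. In \emph{NeurIPS}, 2021.

\bibitem[Fan et~al.(2023)]{fan2023}
Z.~Fan, L.~Guan, Y.~Shen, and Y.~Wu.
Gradient flows for empirical Bayes in high-dimensional linear models.
arXiv:2312.12708, 2023.

\bibitem[Jacobs et~al.(2022)]{jacobs2022}
M.~Jacobs, I.~Kim, and J.~Tong.
The $L^1$-contraction principle in optimal transport.
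\emph{Annali della Scuola Normale Superiore di Pisa, Classe di Scienze}, 2022.

\bibitem[Jordan et~al.(1998)]{jko1998}
R.~Jordan, D.~Kinderlehrer, and F.~Otto.
The variational formulation of the Fokker--Planck equation.
\emph{SIAM Journal on Mathematical Analysis}, 29(1):1--17, 1998.

\bibitem[Kim and M\'esz\'aros(2018)]{kim2018}
I.~Kim and A.~R. M\'esz\'aros.
On nonlinear cross-diffusion systems: an optimal transport approach.
\emph{Calculus of Variations and Partial Differential Equations}, 57, 2018.

\bibitem[Kunin et~al.(2021)]{kunin2021}
D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~L.~K. Yamins, and H.~Tanaka.
Neural mechanics: symmetry and broken conservation laws in deep learning
dynamics. In \emph{ICLR}, 2021.

\bibitem[Kuntz et~al.(2023)]{kuntz2023}
J.~Kuntz, J.~N. Lim, and A.~M. Johansen.
Particle algorithms for maximum likelihood training of latent variable models.
In \emph{AISTATS}, 2023.

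\bibitem[Lakshminarayanan et~al.(2017)]{lakshminarayanan2017}
B.~Lakshminarayanan, A.~Pritzel, and C.~Blundell.
Simple and scalable predictive uncertainty estimation using deep ensembles.
In \emph{NeurIPS}, 2017.

\bibitem[Loaiza-Ganem et~al.(2025)]{loaiza2025}
G.~Loaiza-Ganem, V.~Villecroze, and Y.~Wang.
Deep ensembles secretly perform empirical Bayes. arXiv:2501.17917, 2025.

\bibitem[{\L}ojasiewicz(1984)]{lojasiewicz1984}
S.~{\L}ojasiewicz.
Sur les trajectoires du gradient d'une fonction analytique.
In \emph{Seminari di Geometria 1982--1983}. Universit\`a di Bologna, 1984.

\bibitem[Matthes et~al.(2009)]{matthes2009}
D.~Matthes, R.~J. McCann, and G.~Savar\'e.
A family of nonlinear fourth order equations of gradient flow type.
\emph{Communications in Partial Differential Equations}, 34(11), 2009.

\bibitem[Neal and Hinton(1998)]{neal1998}
R.~M. Neal and G.~E. Hinton.
A view of the EM algorithm that justifies incremental, sparse, and other
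variants. In \emph{Learning in Graphical Models}, 1998.

\bibitem[Robbins(1956)]{robbins1956}
H.~Robbins.
An empirical Bayes approach to statistics.
In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics
and Probability}, 1956.

\bibitem[Villecroze et~al.(2025)]{villecroze2025}
V.~Villecroze, Y.~Wang, and G.~Loaiza-Ganem.
Last layer empirical Bayes. \emph{PMLR}, 296:75--83, 2025.

\bibitem[Wenger et~al.(2025)]{wenger2025}
J.~Wenger, B.~Coker, J.~Marusic, and J.~P. Cunningham.
Variational deep learning via implicit regularization. arXiv:2505.20235, 2025.

\bibitem[Wild et~al.(2023)]{wild2023}
V.~D. Wild, S.~Ghalebikesabi, D.~Sejdinovic, and J.~Knoblauch.
A rigorous link between deep ensembles and (variational) Bayesian methods.
In \emph{NeurIPS}, 2023.

\bibitem[Wilson and Izmailov(2020)]{wilson2020}
A.~G. Wilson and P.~Izmailov.
Bayesian deep learning and a probabilistic perspective of generalization.
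In \emph{NeurIPS}, 2020.

\bibitem[Yan et~al.(2024)]{yan2024}
Y.~Yan, K.~Wang, and P.~Rigollet.
Learning Gaussian mixtures using the Wasserstein--Fisher--Rao gradient flow.
\emph{Annals of Statistics}, 52(4), 2024.

\end{thebibliography}

\end{document}
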